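\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\mc}[1]{{\mathcal #1}}

\title[Optimal Stochastic Domination for Zero Range]{Optimal Stochastic
Domination for the Inhomogeneous Zero Range Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The canonical measures of a non-attractive zero range process with $r$ and
$r+M$ particles on a set $\Lambda$ are known to be stochastically ordered for
$M\geq B|\Lambda|$, provided that the rates are $a_1$-Lipschitz and gain at
least $a_2$ in every $k_0$ steps. We find the best constant $B$ in the limit of
large volume. It equals $m=\lfloor k_0-a_2/a_1\rfloor$ if $m\geq2$, while
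$M=1$ suffices in all large volumes if $m\leq1$. The examples giving the lower
bound have one rate which tends to zero with the volume. If the positive rates
are also bounded below, then $M=1$ suffices in all large volumes, whatever the
value of $m$. The same holds for Lipschitz rates $c(k)=k+O(\sqrt k)$ comparable
to $k$, and an example shows that $\sqrt k$ cannot be replaced by any larger
order.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic domination is a basic tool for comparing two equilibria of a
particle system. For probability measures on $\bb N^\Lambda$, we write
$\nu\leq\nu'$ if $\nu[f]\leq\nu'[f]$ for all bounded increasing $f$.
Equivalently, the two measures have a coupling under which $\eta_x\leq\eta'_x$
at every site.

Consider a zero range process on a finite set $\Lambda$, in which a site $x$
holding $k$ particles releases one at rate $c_x(k)$. For symmetric irreducible
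jumps, its equilibrium with $r$ particles is the canonical measure
$$\nu_{\Lambda,r}(\eta)\propto\prod_{x\in\Lambda}
\frac1{c_x(1)\cdots c_x(\eta_x)},\qquad\sum_{x\in\Lambda}\eta_x=r .$$
If the rates are nondecreasing, then $\nu_{\Lambda,r}\leq\nu_{\Lambda,r+1}$ by
a theorem of Efron \cite{efron}. The standard assumptions in the study of
relaxation to equilibrium do not force the rates to be monotone. They are
\begin{align*}
(LG)&\qquad|c_x(k+1)-c_x(k)|\leq a_1,\\
(M)&\qquad c_x(k+k_0)-c_x(k)\geq a_2>0,
\end{align*}
for all $x$ and $k$. Here Efron's theorem is replaced by a lemma of Landim,
Sethuraman and Varadhan \cite{lsv}, extended to site dependent rates by
Jankowski \cite[Lemmas 4.2 and 4.3]{j}. It gives a constant $B=B(a_1,a_2,k_0)$
such that
\begin{equation}\label{old}
\nu_{\Lambda,r}\leq\nu_{\Lambda,r+M}\qquad\mbox{for all }r\geq0\mbox{ and }
M\geq B|\Lambda| .
\end{equation}
The value given in \cite{j} is $B=\frac{a_1}{a_2}k_0(k_0+1)+k_0+1$.

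The main results of \cite{j} are a spectral gap and a logarithmic Sobolev
inequality on cubes of side $N$, with constants of order $N^2$. They extend the
homogeneous results of \cite{lsv} and of Dai Pra and Posta \cite{dpp}. A single
particle shows that the order $N^2$ cannot be lowered. It is much less clear
how far \eqref{old} can be improved. This bound enters the proofs of both
inequalities, and its factor $|\Lambda|$ is a source of the volume dependence
in the first covariance estimates of \cite[Section 6]{j}.

We know of no later improvement of \eqref{old}. The entropy estimates of Hermon
and Salez \cite{hs} and of Caputo, M\"unch and Salez \cite{cms} rest on
couplings, but assume increasing rates. Rafferty, Chleboun and Grosskinsky
\cite{rcg} show that the canonical measures are not ordered for homogeneous
condensing systems with finite critical density, which (M) excludes. Saumard
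and Wellner \cite{sw} extend Efron's theorem to general measures in the plane,
and Denuit and Robert \cite{dr} study an asymptotic form of it for sums obeying
a central limit theorem.

In this article we determine the best constant in \eqref{old} for large
volumes. Set
\begin{equation}\label{defm}
m=\lfloor k_0-a_2/a_1\rfloor,
\end{equation}
so that $m=k_0-1$ when $a_2\leq a_1$. If $m\geq2$, we construct rates for which
the threshold in \eqref{old} is at least $m(|\Lambda|-1)$, and we prove that
$(m+o(1))|\Lambda|$ is always enough. If $m\leq1$, one extra particle is enough
in all large volumes.

We also identify the only obstruction. Assumptions (LG) and (M) allow
$c_x(1),\ldots,c_x(m)$ to be arbitrarily small, and our examples use this
freedom. Once it is removed, Efron's conclusion
$\nu_{\Lambda,r}\leq\nu_{\Lambda,r+1}$ holds for all $r$ as soon as
$|\Lambda|$ exceeds a constant. This applies in particular to each fixed
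homogeneous process satisfying (LG) and (M).

\section{Notation and Main Results}

We write $\mu[f]$ for a mean and $\mu[f;g]$ for a covariance. For
$\eta\in\bb N^\Lambda$ let $|\eta|=\sum_x\eta_x$, and let $e_x$ be the
configuration with a single particle, placed at $x$. The geometry of $\Lambda$
plays no role.

\medskip
\noindent\textbf{Canonical Measures.} A rate function $c$ satisfies $c(0)=0$
and $c(k)>0$ for $k\geq1$. Its weights are $w(0)=1$ and
$w(k)=1/(c(1)\cdots c(k))$. Given a rate function $c_x$ at each site, put
$$Z_\Lambda(r)=\sum_{|\eta|=r}\prod_{x\in\Lambda}w_x(\eta_x),\qquad
c_\Lambda(r)=\frac{Z_\Lambda(r-1)}{Z_\Lambda(r)},\qquad c_\Lambda(0)=0 .$$
We call $c_\Lambda$ the block rate. Since $c_x(k)w_x(k)=w_x(k-1)$, we have
\begin{equation}\label{block}
c_\Lambda(r)=\nu_{\Lambda,r}[c_x(\eta_x)]\qquad\mbox{for every }x\in\Lambda .
\end{equation}

\medskip
\noindent\textbf{The Optimal Shift.} Fix $a_1,a_2,k_0$ with
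$0<a_2\leq k_0a_1$, since otherwise no rates satisfy the assumptions. Let $M_n$
be the least positive integer such that
$\nu_{\Lambda,r}\leq\nu_{\Lambda,r+M}$ for all $r\geq0$, all $M\geq M_n$, and
all rates satisfying (LG) and (M) on a set $\Lambda$ of $n$ sites.

\begin{thm}\label{main}
Let $m$ be given by \eqref{defm}.
\begin{enumerate}
\item If $m\geq2$, then $M_n\geq m(n-1)$ for every $n\geq2$, and
$$\lim_{n\to\infty}\frac{M_n}{n}=m .$$
The lower bound is given by homogeneous rates, which depend on $n$.
\item If $m\leq1$, then $M_n=1$ for all sufficiently large $n$.
\end{enumerate}
\end{thm}

\medskip
\noindent\textbf{Rates Bounded Below.} We call a rate function \emph{regular},
with parameters $a,\delta,A>0$, if $|c(k+1)-c(k)|\leq a$ for all $k$ and
\begin{equation}\label{reg}
c(l)-c(k)\geq\delta(l-k)-A\sqrt k\qquad\mbox{for all }l\geq k\geq0 .
\end{equation}
In particular $\delta k\leq c(k)\leq ak$. Rates which satisfy (LG), (M) and
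$\inf_{x,\,k\geq1}c_x(k)>0$ are regular with common parameters (Lemma
\ref{shifted}).

\begin{thm}\label{one}
There exist $n_0$ and $C_0$, depending only on $a,\delta,A$, with the following
property. Suppose that $|\Lambda|\geq n_0$ and that every $c_x$ is regular with
these parameters. Then $\nu_{\Lambda,r}\leq\nu_{\Lambda,r+1}$ for all $r\geq0$.
More precisely, there are probability vectors $(q_x(\eta))_{x\in\Lambda}$ with
$$\frac1{C_0|\Lambda|}\leq q_x(\eta)\leq\frac{C_0}{|\Lambda|}
\qquad\mbox{for all }x\mbox{ and }\eta,$$
such that for all $r$ and $f$
\begin{equation}\label{transport}
\nu_{\Lambda,r+1}[f]=\sum_{x\in\Lambda}\nu_{\Lambda,r}[q_x(\eta)f(\eta+e_x)] .
\end{equation}
\end{thm}

A Lipschitz rate function with $c(k)\geq k/2$ and $c(k)=k+O(\sqrt k)$ is
regular. Our second example shows that this order is the largest possible.

\begin{thm}\label{root}
Let $\omega$ be any positive function with $\omega(k)\to\infty$. There is a
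rate function $c$ with
$$|c(k+1)-c(k)|\leq2,\qquad|c(k)-k|\leq\min\{k/2,\ \omega(k)\sqrt k\},$$
whose homogeneous canonical measures have the following property. For every
$\Lambda$ with $|\Lambda|\geq2$ and every $M\geq1$, the relation
$\nu_{\Lambda,r}\leq\nu_{\Lambda,r+M}$ fails for infinitely many $r$.
\end{thm}

We do not determine the size of the term $M_n-mn$ in Theorem \ref{main}, nor
the best $n_0$ in Theorem \ref{one}. Remark \ref{examples} gives a lower bound
on the latter.

Theorem \ref{one} has two immediate consequences. The first writes the
increment studied in \cite[Proposition 6.1]{j} as an average of gradients, with
no covariance term. The second follows by the argument of Joag-Dev and Proschan
\cite{jp} for log-concave weights.

\begin{cor}
Assume that the rates are regular with common parameters, and that $\Lambda$ is
the disjoint union of $\Lambda_1$ and $\Lambda_2$, each with at least $n_0$
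sites. Let $R_1=|\eta_{\Lambda_1}|$.
\begin{enumerate}
\item If $1\leq r_1\leq r$ and $\zeta$ has law
$\nu_{\Lambda_1,r_1-1}\otimes\nu_{\Lambda_2,r-r_1}$, then
\begin{multline*}
\nu_{\Lambda,r}[f|R_1=r_1]-\nu_{\Lambda,r}[f|R_1=r_1-1]\\
=\sum_{x\in\Lambda_1,\,y\in\Lambda_2}
E\big[q_x(\zeta_{\Lambda_1})q_y(\zeta_{\Lambda_2})
\{f(\zeta+e_x)-f(\zeta+e_y)\}\big].
\end{multline*}
\item If $f$ and $g$ are increasing functions of $\eta_{\Lambda_1}$ and
$\eta_{\Lambda_2}$ respectively, then $\nu_{\Lambda,r}[f;g]\leq0$.
\end{enumerate}
\end{cor}

\begin{proof}
Given $R_1$, the two halves are independent and canonical. For (1), apply
\eqref{transport} in $\Lambda_1$ to the first term and in $\Lambda_2$ to the
second. For (2), the conditional mean of $f$ increases with $R_1$ and that of
$g$ decreases.
\end{proof}

\section{Outline of Proof}

The lower bound of Theorem \ref{main} comes from rates which make particles
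gather in groups of size $m$. With $m+1$ particles, one is left over and may
land on top of a group. With $m|\Lambda|$ particles none is left over, so a
site with more than $m$ particles has become less likely. This example and that
of Theorem \ref{root} are given in Section \ref{sec:ex}.

Theorem \ref{one} is proved in Section \ref{sec:one}. We visit the sites in
turn, and leave the extra particle at the current site with the probability
$\theta$ which produces the correct marginal there. The estimates of Section
\ref{sec:prelim} show that $\theta$ is positive and of order $1/i$ while $i$
sites remain, provided that $i$ is large. At the last few sites $\theta$ need
not lie in $[0,1]$. We continue regardless, obtain a signed solution of
\eqref{transport}, and average it over the order of the visits. When
$|\Lambda|=n$, a given site is among the last few with probability $O(1/n)$,
and the particle travels that far with probability $O(n^{-\lambda})$ for some
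$\lambda>0$. The negative terms are therefore outweighed by the positive ones,
which are of order $1/n$.

In Section \ref{sec:tight} we allow small rates. For $m\leq1$ we split off a
Bernoulli variable at each site. For $m\geq2$ we write $\nu_{\Lambda,r}$ as a
mixture of regular canonical measures conditioned to lie above a floor, and
show that the floor can be raised at a cost of $m$ particles per site.

We use two classical results. A sequence is called log-concave if its support
is an interval and its logarithm is concave there.

\smallskip
\noindent\emph{Efron's theorem} \cite{efron}. A product of log-concave weights
on $\bb N$, conditioned on the sum of the coordinates, is stochastically
increasing in that sum.

\smallskip
\noindent\emph{Holley's inequality} \cite{holley,ad}. If two probability
measures on a finite distributive lattice satisfy
$\pi(J\wedge J')\pi'(J\vee J')\geq\pi(J)\pi'(J')$ for all $J,J'$, then
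$\pi\leq\pi'$. Strict positivity is not required.

\section{Preliminary Results}\label{sec:prelim}

In this section all rates are regular, and constants depend only on
$a,\delta,A$. Under (M), the first lemma appears in \cite[Lemma 2.3]{cp}.

\begin{lem}\label{hull}
There are $K<\infty$ and $\tilde\delta>0$ such that, for each regular $c$, some
rate function $\tilde c$ satisfies
$\tilde c(k+1)-\tilde c(k)\geq\tilde\delta$ for all $k\geq0$ and has weights
$w\leq\tilde w\leq Kw$.
\end{lem}

\begin{proof}
Put $\gamma=\delta/(2a)\leq1/2$, $A'=2A/\delta$,
$\psi(k)=\log c(k)-\gamma\log k$ and $\Psi(k)=\sum_{i=1}^k\psi(i)$. Let
$1\leq u<v$. If $v-u\geq A'\sqrt u$, then by \eqref{reg}
$$c(v)/c(u)\geq1+\gamma(v-u)/u\geq(v/u)^\gamma,$$
so that $\psi(u)\leq\psi(v)$. Otherwise
$$\psi(u)-\psi(v)\leq\frac{A\sqrt u}{\delta u}+\gamma\,\frac{v-u}u
\leq\frac{A'}{\sqrt u}.$$
Hence $\sum_{v>u}(\psi(u)-\psi(v))_+\leq A'^2$ for each $u$. For $i<k<l$ we get
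$$\Psi(k)-\frac{(l-k)\Psi(i)+(k-i)\Psi(l)}{l-i}
=\frac1{l-i}\sum_{i<u\leq k<v\leq l}(\psi(u)-\psi(v))\leq A'^2 .$$
The greatest convex minorant $\Psi^*$ of $\Psi$ thus satisfies
$\Psi-A'^2\leq\Psi^*\leq\Psi$ and $\Psi^*(0)=0$. Take
$\tilde w(k)=e^{-\Psi^*(k)}(k!)^{-\gamma}$ and $K=e^{A'^2}$. For $k\geq1$ the
associated rates satisfy $\tilde c(k)\geq c(k)/K\geq\delta k/K$ and
$\tilde c(k+1)/\tilde c(k)\geq(1+1/k)^\gamma\geq1+\gamma/(2k)$. We may
therefore take $\tilde\delta=\gamma\delta/(2K)$.
\end{proof}

For a probability $p$ on $\bb N$ and an integrable $F$, we have
\begin{equation}\label{cov}
p[F;\bb I(\eta>k)]=\sum_{i\leq k<l}p(i)p(l)\{F(l)-F(i)\}.
\end{equation}
We denote this quantity by $S_p(k)$ when $F$ is the identity.

\begin{lem}\label{stein}
Let $p(k)\propto w(k)g(k)$ be a probability on $\{0,\ldots,T\}$, with
$T\leq\infty$, where $w$ are the weights of a regular $c$. Suppose that
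$g\leq\tilde g\leq K'g$ for a positive log-concave $\tilde g$. Then for all
$k\geq0$
$$S_p(k)\leq CK'^3\,c(k+1)p(k+1).$$
\end{lem}

\begin{proof}
Let $\tilde p\propto\tilde w\tilde g$ and $b(k)=\tilde g(k+1)/\tilde g(k)$,
with $b(T)=0$ if $T$ is finite. The increments of $F=\tilde c-b$ are at least
$\tilde\delta$. Since $\tilde p(l)b(l)=\tilde p(l+1)\tilde c(l+1)$, the sum
$\sum_{l>k}\tilde p(l)F(l)$ telescopes to $\tilde p(k+1)\tilde c(k+1)$. Taking
$k=-1$ shows that $\tilde p[F]=0$. By \eqref{cov}, therefore,
$$\tilde\delta S_{\tilde p}(k)\leq\tilde p(k+1)\tilde c(k+1).$$
To conclude, use $(KK')^{-1}\leq p/\tilde p\leq KK'$ and $\tilde c\leq Kc$.
\end{proof}

We next show that large blocks have strictly increasing rates. This is a
lattice analogue of the local Cram\'er theorem of \cite{govw}, and is close to
the local limit estimates of \cite{lsv,j}. We give a proof because we need it
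at all densities at once.

\begin{prop}\label{cramer}
There are $n_1$ and $0<\lambda\leq L<\infty$ such that, whenever
$|\Omega|\geq n_1$ and $k\geq0$,
$$\frac\lambda{|\Omega|}\leq c_\Omega(k+1)-c_\Omega(k)\leq\frac L{|\Omega|}.$$
In particular $Z_\Omega$ is log-concave.
\end{prop}

\begin{proof}
\textbf{Step 1: one site.} Let $\mu(k)\propto\varphi^kw(k)$, with mean $\rho$,
variance $v$ and characteristic function $\hat\mu$. The identity
$\mu[cF]=\varphi\mu[F(\cdot+1)]$ gives
$$\frac\varphi a\leq\rho\leq\frac\varphi\delta,\qquad\mu[c;c]\leq a\varphi,
\qquad\mu[c;\eta]=\varphi,\qquad\mu[\eta(\eta-1)]\leq\frac{\varphi\rho}\delta .$$
Hence $v\geq\varphi/a$. Lemma \ref{stein} gives
$S_\mu(k)\leq C\varphi\mu(k)$. Inserting this in
$\mu[\eta;F]=\sum_kS_\mu(k)\{F(k+1)-F(k)\}$, with $F(k)=k$ and
$F(k)=(k-\rho)^3$, we find
$$v\leq C\varphi,\qquad\mu[(\eta-\rho)^4]\leq C\varphi(3v+1).$$
Finally,
$\varphi(e^{it}-1)\hat\mu(t)=\mu[(c-\varphi)(e^{it\eta}-\hat\mu(t))]$. The
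Cauchy--Schwarz inequality then yields a discrete form of an inequality of
Zhang \cite{z}:
\begin{equation}\label{fourier}
|\hat\mu(t)|^2\leq\big(1+a^{-1}\varphi|e^{it}-1|^2\big)^{-1}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: the block.} Let $n=|\Omega|$. Averaging \eqref{block}
over $x$ gives $\delta k/n\leq c_\Omega(k)\leq ak/n$, which settles the case
$k=0$. For $k\geq1$ it now suffices to show that
$$\Delta=k\left\{\frac{c_\Omega(k+1)}{c_\Omega(k)}-1\right\}$$
lies in a fixed compact subset of $(0,\infty)$ for all large $n$. Arguing by
contradiction and passing to a subsequence, we need only check this along
sequences of systems with $n\to\infty$, in which $k$ is constant or tends to
infinity.

Take the product of the measures of Step 1, with the common $\varphi$ for which
$R=|\eta|$ has mean $k$. Both $n\varphi$ and the variance $\sigma^2$ of $R$ are
of order $k$. If $P$ is the law of $R$, then
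$$\frac{c_\Omega(k+1)}{c_\Omega(k)}=\frac{P(k)^2}{P(k-1)P(k+1)} .$$

If $k$ is constant, then $\max_x\rho_x\to0$ and
$\sum_x\mu[\eta_x(\eta_x-1)]\to0$. Thus $P$ tends to the Poisson law of mean
$k$, and $\Delta\to1$.

If $k\to\infty$, the sum of the fourth central moments, divided by $\sigma^4$,
is $O(1/k+1/n)$. By Lyapunov's theorem, the characteristic function $\chi(t)$
of $(R-k)/\sigma$ tends to $e^{-t^2/2}$. For $|t|\leq\pi\sigma$ and $n\geq4$,
\eqref{fourier} gives
$$|\chi(t)|\leq\big(1+t^2/(Cn)\big)^{-n/2}\leq\big(1+t^2/(4C)\big)^{-2}.$$
We may therefore use dominated convergence in the formula
$$P(k+j)=\frac1{2\pi\sigma}\int_{-\pi\sigma}^{\pi\sigma}
e^{-ijt/\sigma}\chi(t)\,dt$$
and in its first two differences. With $D_\pm=P(k\pm1)-P(k)$, we obtain
$$\sigma P(k)\to\frac1{\sqrt{2\pi}},\qquad\sigma^2D_\pm\to0,\qquad
\sigma^3(D_++D_-)\to-\frac1{\sqrt{2\pi}} .$$
Since $P(k)^2-P(k-1)P(k+1)=-P(k)(D_++D_-)-D_+D_-$, it follows that
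$\Delta\sigma^2/k\to1$.
\end{proof}

\section{Some Rates Which Break the Order}\label{sec:ex}

\subsection{The Lower Bound in Theorem \ref{main}.}

Assume $m\geq2$. By \eqref{defm}, $t=a_2/(k_0-m)$ is at most $a_1$. For
$0<\varepsilon<1$ define
\begin{equation}\label{example}
c(k)=\begin{cases}
t&\mbox{if }1\leq k<m,\\
\varepsilon t&\mbox{if }k=m,\\
(k-m)t&\mbox{if }m<k\leq k_0,
\end{cases}
\end{equation}
and extend $c$ by $c(k+k_0)=c(k)+a_2$. This is consistent with $c(0)=0$. All
increments are at most $t$ in absolute value, so (LG) and (M) hold.

\begin{prop}\label{lower}
Let $|\Lambda|=n\geq2$ and $\varepsilon\leq n^{-m-2}/8$, and let every site
have the rates \eqref{example}. Then
$\nu_{\Lambda,m+1}\not\leq\nu_{\Lambda,mn}$.
\end{prop}

\begin{proof}
Dividing all rates by $t$ does not change the canonical measures. After doing
so, we have $w(k)=1$ for $k<m$, $w(m)=w(m+1)=1/\varepsilon$, and
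$w\leq1/\varepsilon$ everywhere. Consider the increasing event
$E=\{\max_x\eta_x>m\}$.

With $m+1<2m$ particles, exactly $n^2$ configurations have a site with at least
$m$ particles. Each has weight $1/\varepsilon$, and $n$ of them lie in $E$.
There are at most $n^{m+1}$ other configurations, each of weight one. Hence
$$\nu_{\Lambda,m+1}(E)\geq\frac1{n+\varepsilon n^m}\geq\frac1{2n}.$$

With $mn$ particles, the constant configuration has weight $\varepsilon^{-n}$
and is not in $E$. Any other configuration has $\ell\geq1$ sites with fewer
than $m$ particles, and weight at most $\varepsilon^{\ell-n}$. It is specified
by these sites, their deficits $d\in\{1,\ldots,m\}$, and the new positions of
the displaced particles. There are thus at most
$(n\sum_{d=1}^mn^d)^\ell\leq(2n^{m+1})^\ell$ such configurations, and
$$\nu_{\Lambda,mn}(E)\leq\sum_{\ell\geq1}(2\varepsilon n^{m+1})^\ell
\leq\frac1{4n-1}<\frac1{2n}.$$
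\end{proof}

The shift $m(n-1)-1$ therefore fails, which proves $M_n\geq m(n-1)$.

\begin{rem}\label{examples}
Placing these rates on disjoint cubes of growing size gives a single
inhomogeneous family on $\bb Z^d$, satisfying (LG) and (M), which needs a
linear shift in arbitrarily large cubes. It also shows that the uniform bound
$c_x(k)\geq c_1k$ of \cite[Section 2]{j} is an additional hypothesis. Under
that hypothesis Theorem \ref{one} applies, but $n_0$ must depend on $c_1$: for
the rates \eqref{example}, Proposition \ref{lower} rules out every size
$2\leq n\leq(8\varepsilon)^{-1/(m+2)}$.
\end{rem}

\subsection{Proof of Theorem \ref{root}.}

Let $h$ be the odd function equal to $-2u$ on $[0,1]$, to $u-3$ on $[1,3]$, and
to zero on $[3,\infty)$. Put $H(u)=\int_{-\infty}^uh$ and $U(u)=u^2/2+H(u)$.
Then $H$ is bounded, $U'(u)=-u$ on $[-1,1]$, and $U'$ increases on
$(-\infty,-1]$ and on $[1,\infty)$.

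Let $A_j=j!$. Choose integers $N_j$ so large that
$\ell_j=A_j\sqrt{N_j}\leq N_j/(10j)$, that $N_{j+1}\geq10jN_j$, and that
$\omega(k)\geq4A_j$ for $k\geq N_j/2$. Define
$$c(k)=k+\sum_{j\geq1}\ell_j\,h\Big(\frac{k-N_j}{\ell_j}\Big).$$
The summands have disjoint supports, and $c$ satisfies the stated bounds. Fix
$\Lambda=\{1,\ldots,n\}$ with $n\geq2$.

\smallskip
\noindent\textbf{Step 1: concentration.} The measure $\nu_{\Lambda,r}$ is the
uniform multinomial law reweighted by $\exp\{-\sum_xG(\eta_x)\}$, where
$G(k)=\sum_{i=1}^k\log(c(i)/i)$. As $j\to\infty$, a Riemann sum gives
$$G(k)=A_j^2\Big\{H\Big(\frac{k-N_j}{\ell_j}\Big)+o(1)\Big\}$$
uniformly in $k\leq2nN_j$. Here we use $\ell_j/N_j\to0$, and the fact that the
earlier summands contribute $O(\sum_{i<j}A_i^2)=o(A_j^2)$.

Fix $s\in\bb R$, let $r=nN_j+s\ell_j+O(1)$, and put $u_x=(\eta_x-N_j)/\ell_j$.
We apply the moderate deviation principle \cite[Theorem 3.7.1]{dz} to the
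multinomial law. Under that law, $u$ satisfies a large deviation principle with
speed $A_j^2$, whose rate function is $(\sum_xu_x^2-s^2/n)/2$ on the hyperplane
$\sum_xu_x=s$ and infinite elsewhere. Let $\mc M(s)$ be the compact set of
minimizers of $\sum_xU(u_x)$ on this hyperplane. By Varadhan's lemma, the
distance from $u$ to $\mc M(s)$ tends to zero in $\nu_{\Lambda,r}$-probability.

The first and second order conditions show that every $u\in\mc M(s)$ satisfies
\begin{equation}\label{minim}
U'(u_1)=\cdots=U'(u_n),\qquad\#\{x:|u_x|<1\}\leq1 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: a monotone path of minimizers.} Suppose that
$\nu_{\Lambda,r}\leq\nu_{\Lambda,r+M}$ for all $r\geq r_0$. Composing
couplings, we obtain an increasing sequence of configurations $\eta^r$ with
laws $\nu_{\Lambda,r}$, for $r\in r_0+M\bb N$. Interpolate linearly in $r$, and
for large $j$ set
$$u^j_x(s)=(\eta_x^{nN_j+s\ell_j}-N_j)/\ell_j,\qquad|s|\leq j .$$
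These functions are nondecreasing and add up to $s$, so they are $1$-Lipschitz.
By Step 1 and a diagonal argument, we can choose one outcome for each $j$ so
that the distance from $u^j(s)$ to $\mc M(s)$ tends to zero for every rational
$s$. A subsequence converges locally uniformly to a continuous nondecreasing
path $u(s)$. The conditions \eqref{minim} are closed, so they hold along the
whole path.

Since $U'(u)-u$ is bounded, the coordinates stay within a bounded distance of
each other, and so $u_1$ takes every real value. Choose $s<s'$ with
$u_1(s)=-1/2$ and $u_1(s')=1/2$. On $[s,s']$ the coordinate $u_2$ avoids
$(-1,1)$, and hence stays in one half-line on which $U'$ increases. Therefore
$$1/2=U'(u_2(s))\leq U'(u_2(s'))=-1/2,$$
a contradiction.\qed

\section{Independence of the Volume}\label{sec:one}

We now prove Theorem \ref{one}. Constants again depend only on $a,\delta,A$.

\medskip
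\noindent\textbf{Step 1: one site against a block.} Let $\Omega$ be nonempty
and $x\notin\Omega$. Denote by $P_r$ the law of $\eta_x$ under
$\nu_{\Omega\cup\{x\},r}$. For $0\leq k\leq r$ define
$$\theta(k)=\theta_{x,\Omega,r}(k)
=\frac{P_{r+1}(\eta_x>k)-P_r(\eta_x>k)}{P_r(k)} .$$
Whatever the sign of $\theta$, we have for $0\leq k\leq r+1$
\begin{equation}\label{flux}
P_{r+1}(k)=P_r(k)\{1-\theta(k)\}+P_r(k-1)\theta(k-1),
\end{equation}
where terms outside the support of $P_r$ are omitted.

\begin{lem}\label{theta}
There are $n_2\geq1$, $C_1\geq1$ and $\lambda_1,L_1>0$ such that
$$\lambda_1/|\Omega|\leq\theta\leq L_1/|\Omega|\leq1/2\qquad
\mbox{if }|\Omega|\geq n_2,$$
while $|\theta|\leq C_1$ and $|1-\theta|\leq C_1$ if $|\Omega|<n_2$.
\end{lem}

\begin{proof}
Write $p=P_{r+1}$ and $\varphi=c_{\Omega\cup\{x\}}(r+1)$. As
$p(k)\propto w_x(k)Z_\Omega(r+1-k)$, we have
\begin{equation}\label{balance}
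Q(k):=p(k+1)c_x(k+1)=p(k)c_\Omega(r+1-k)=\varphi P_r(k).
\end{equation}
In particular $c_x(\eta_x)$ and $c_\Omega(r+1-\eta_x)$ both have mean $\varphi$
under $p$. Summing \eqref{balance} gives
\begin{align}
Q(k)\theta(k)&=p[-c_\Omega(r+1-\eta_x);\bb I(\eta_x>k)],\label{th1}\\
Q(k)\{1-\theta(k)\}&=p[c_x(\eta_x);\bb I(\eta_x>k)].\label{th2}
\end{align}
By \eqref{cov} and \eqref{th2}, $|1-\theta|\leq aS_p/Q$.

Convolution preserves log-concavity, so by Lemma \ref{hull} the sequence
$Z_\Omega$ is within a factor $K^{|\Omega|}$ of a log-concave one. Lemma
\ref{stein} gives $S_p/Q\leq CK^{3|\Omega|}$, which deals with blocks of
bounded size.

If $|\Omega|\geq n_1$, then $Z_\Omega$ is itself log-concave, and
$S_p/Q\leq C$. By \eqref{cov}, \eqref{th1} and Proposition \ref{cramer},
$$\frac\lambda{|\Omega|}\frac{S_p}Q\leq\theta\leq\frac L{|\Omega|}\frac{S_p}Q .$$
Moreover $1=\theta+(1-\theta)\leq(L+a)S_p/Q$. The ratio $S_p/Q$ is thus bounded
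above and below, and the lemma follows on taking $n_2$ large.
\end{proof}

\medskip
\noindent\textbf{Step 2: a signed coupling.} We follow the sequential
construction of Knothe and Rosenblatt, but allow negative weights. Let
$\tau=(x_0,\ldots,x_{n-1})$ be an ordering of $\Lambda$, and let
$\Omega_i=\{x_0,\ldots,x_{i-1}\}$. For a configuration $\eta$ put $\theta_0=1$
and
$$\theta_i=\theta_{x_i,\Omega_i,r_i}(\eta_{x_i}),\qquad
r_i=\eta_{x_0}+\cdots+\eta_{x_i},\qquad1\leq i<n .$$
Define
$$q^\tau_{x_i}(\eta)=\theta_i\prod_{j>i}(1-\theta_j).$$
These real numbers add up to one. We claim that they satisfy
\eqref{transport}. This is clear for $n=1$. For the induction step, let
$x=x_{n-1}$ and $\Omega=\Omega_{n-1}$, and condition on $\eta_x=k$. By the
induction hypothesis in $\Omega$, the right side of \eqref{transport} equals
$$\sum_{k=0}^rP_r(k)\Big\{\theta(k)\,\nu_{\Omega,r-k}[f(k+1,\cdot)]
+(1-\theta(k))\,\nu_{\Omega,r+1-k}[f(k,\cdot)]\Big\}.$$
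By \eqref{flux} this is $\nu_{\Lambda,r+1}[f]$.

\medskip
\noindent\textbf{Step 3: averaging.} Let $q_x$ be the average of $q_x^\tau$
over all orderings. By linearity, the $q_x$ add up to one and satisfy
\eqref{transport}. It remains to bound them. Assume $n\geq2n_2$. For
$i\geq n_2-1$, Lemma \ref{theta} gives
$$0\leq\prod_{j>i}(1-\theta_j)\leq\Big(\frac{i+1}n\Big)^{\lambda_1}.$$
For $i\geq n/2$ the same product is at least $e^{-2L_1}$, because
$1-\theta\geq e^{-2\theta}$ on $[0,1/2]$. Hence, for every $\tau$ and $\eta$,
\begin{align*}
|q^\tau_{x_i}|&\leq C_1^{n_2}(n_2/n)^{\lambda_1}&&\mbox{if }i<n_2,\\
0\leq q^\tau_{x_i}&\leq(L_1/i)\,((i+1)/n)^{\lambda_1}&&\mbox{if }i\geq n_2,\\
q^\tau_{x_i}&\geq\lambda_1e^{-2L_1}/n&&\mbox{if }i\geq n/2 .
\end{align*}
The position of a given site in a random ordering is uniform. Therefore
$$\frac{\lambda_1e^{-2L_1}}3-n_2C_1^{n_2}\Big(\frac{n_2}n\Big)^{\lambda_1}
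\leq nq_x(\eta)\leq n_2C_1^{n_2}
+\sum_{i=n_2}^{n-1}\frac{L_1}i\Big(\frac{i+1}n\Big)^{\lambda_1}.$$
The right side is bounded in $n$, and the left side has a positive limit. This
proves Theorem \ref{one}.\qed

\section{Allowing Small Rates}\label{sec:tight}

It remains to prove the upper bounds in Theorem \ref{main}. From now on we
assume only (LG) and (M). These give $c_x(k)\geq a_2\lfloor k/k_0\rfloor$, and
$c_x(k)\geq a_2-a_1(k_0-k)$ for $k\leq k_0$. The last quantity is positive when
$k>m$. Hence there is $\delta_0=\delta_0(a_1,a_2,k_0)\in(0,a_1]$ such that
\begin{equation}\label{above}
c_x(k)\geq\delta_0k\qquad\mbox{for all }k>m .
\end{equation}
We also have $c_x(k)\leq a_1k$, and for $l\geq k$
\begin{equation}\label{growth}
c_x(l)-c_x(k)\geq\frac{a_2}{k_0}(l-k)-a_2-a_1k_0 .
\end{equation}
For $0<\varepsilon\leq\delta_0$, let $\hat c_x(k)=c_x(k)\vee\varepsilon$ for
$k\geq1$, with weights $\hat w_x$. By \eqref{above}, $\hat c_x(k)=c_x(k)$ for
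$k>m$.

\begin{lem}\label{shifted}
For $0\leq j\leq m$, the rate function $k\mapsto\hat c_x(j+k)\bb I(k\geq1)$ is
regular, with parameters depending only on $a_1,a_2,k_0$ and $\varepsilon$. For
$j=m$ they may be chosen independently of $\varepsilon$.
\end{lem}

\begin{proof}
Its increments are at most $a_1k_0$ in absolute value. For $k\geq1$,
\eqref{reg} follows from \eqref{growth} and $0\leq\hat c_x-c_x\leq\delta_0$.
For $k=0$ it follows from \eqref{above} and $\hat c_x\geq\varepsilon$. When
$j=m$ the function does not depend on $\varepsilon$.
\end{proof}

\subsection{The Case $m\leq1$.}

\begin{lem}\label{factor}
If $m\leq1$, then each $w_x$ is proportional to the convolution of a sequence
supported in $\{0,1\}$ with the weights of a regular rate function. The
parameters of this function depend only on $a_1,a_2,k_0$.
\end{lem}

\begin{proof}
We drop the index $x$. If $c(1)\geq\delta_0/3$, then $c$ is itself regular by
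Lemma \ref{shifted}. Otherwise, for $0\leq t\leq\delta_0/2$ put
$$g(k)=\sum_{j\geq0}\frac{(-t)^j}{c(k+1)\cdots c(k+j)},
\qquad\mbox{so that}\qquad g(k)=1-\frac{t\,g(k+1)}{c(k+1)} .$$
By \eqref{above}, $|g(k)-1|\leq1/(2k+1)$ for $k\geq1$. The function
$t\mapsto tg(1)$ is continuous, vanishes at zero, and is at least $\delta_0/3$
at $t=\delta_0/2$. Choose $t>0$ with $tg(1)=c(1)$, that is, with $g(0)=0$. Let
$u(k)=w(k+1)g(k+1)$. Then $u(-1)=0$, $u(k)>0$ for $k\geq0$, and the recursion
for $g$ reads
$$w(k)=t\,u(k)+u(k-1).$$
For $k\geq1$ the rate $u(k-1)/u(k)=c(k+1)g(k)/g(k+1)$ is at least
$\delta_0k/2$, and differs from $c(k+1)$ by at most $2a_1$. It is therefore
regular, by (LG) and \eqref{growth}.
\end{proof}

By the lemma, $\nu_{\Lambda,r}$ is the law of $\zeta+\xi$, where $(\zeta,\xi)$
has product weights conditioned on $|\zeta|+|\xi|=r$. Here $\zeta_x\in\{0,1\}$,
and $\xi$ has regular rates. For large $\Lambda$ the weights of $|\xi|$ are
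log-concave, by Proposition \ref{cramer}. Efron's theorem shows that
$(\zeta,|\xi|)$ is stochastically increasing in $r$. Given this vector, $\xi$
is canonical, and by Theorem \ref{one} it is stochastically increasing in
$|\xi|$. This proves part (2) of Theorem \ref{main}.

\subsection{The Case $m\geq2$.}

Let $\hat\nu_r$ be the canonical measure on $\Lambda$ for the rates $\hat c_x$,
and let $n=|\Lambda|$. Put
$$F_x=\{0\}\cup\{j\geq1:c_x(j)<\varepsilon\}\subset\{0,\ldots,m\}.$$
We call $J\in\prod_xF_x$ a \emph{floor}, and write
$\nu_r^J=\hat\nu_r(\,\cdot\,|\,\eta\geq J)$ for $r\geq|J|$. Under $\nu_r^J$,
the configuration $\eta-J$ is canonical for the rates of Lemma \ref{shifted}.
Thus Proposition \ref{cramer} and Theorem \ref{one} apply to it, with constants
depending on $\varepsilon$.

\begin{prop}\label{floors}
For each $\kappa\in(0,1)$ there are $\varepsilon$ and $n_3$, depending only on
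$\kappa,a_1,a_2,k_0$, such that if $n\geq n_3$ then
$$\nu_r^J\leq\nu_{r'}^{J'}$$
for all floors $J\leq J'$, all $r\geq|J|$ and all $r'\geq r+(m+\kappa)n$.
\end{prop}

We first deduce the theorem. The ratio $w_x/\hat w_x$ is nondecreasing, and
jumps exactly at the nonzero points of $F_x$. Hence
$$w_x(k)=\hat w_x(k)\sum_{j\in F_x}\alpha_x(j)\bb I(k\geq j)$$
with $\alpha_x(j)>0$. It follows that
$$\nu_{\Lambda,r}=\sum_J\pi_r(J)\nu_r^J,\qquad
\pi_r(J)\propto\hat\nu_r(\eta\geq J)\prod_x\alpha_x(J_x).$$
Let $r'\geq r+(m+\kappa)n$. Take any floors $J,J'$ with $\pi_r(J)>0$, and let
$E$ be the increasing event that $\eta_x\geq J_x$ whenever $J_x>J'_x$. By
Proposition \ref{floors},
$$\frac{\pi_r(J)}{\pi_r(J\wedge J')}=\nu_r^{J\wedge J'}(E)
\leq\nu_{r'}^{J'}(E)=\frac{\pi_{r'}(J\vee J')}{\pi_{r'}(J')} .$$
Holley's inequality gives a coupling of $\pi_r$ and $\pi_{r'}$ with $J\leq J'$.
A second application of the proposition then gives
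$\nu_{\Lambda,r}\leq\nu_{\Lambda,r'}$. As $\kappa$ is arbitrary,
$\limsup M_n/n\leq m$. Together with Proposition \ref{lower}, this proves part
(1) of Theorem \ref{main}.

\subsection{Proof of Proposition \ref{floors}.}

We shall choose a cutoff $b_0$ first, then $\varepsilon$, and finally $n_3$.

\medskip
\noindent\textbf{Step 1: choosing a site.} For $D\subset\Lambda$, let $I_D$ be
the floor equal to $J'$ on $D$ and to $J$ elsewhere. Let
$s_D=r+\lfloor\kappa n\rfloor+m|D|$. By Theorem \ref{one}, $\nu_s^I$ increases
with $s$ for every floor $I$. It is therefore enough to find, for each
$D\neq\Lambda$, a site $x\notin D$ such that
\begin{equation}\label{raise}
\nu_s^I\leq\nu_{s+m}^{I'},\qquad\mbox{where }
s=s_D,\quad I=I_D,\quad I'=I_{D\cup\{x\}} .
\end{equation}
We take a site $x\notin D$ which maximizes $\nu_s^I(\eta_x\geq1)$. Put
$j=J'_x$. We may assume that $j>I_x$, since otherwise $I'=I$. Then
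$\hat c_x(j)=\varepsilon$.

Let $P_t$ be the law of $\eta_x$ under $\nu_t^I$. Let $\varphi_t$ be the block
rate of the shifted system on $\Lambda$, evaluated at $t-|I|$. Similarly, let
$\beta(t)$ be the block rate of the shifted system on $\Lambda\setminus\{x\}$,
evaluated at $t-\sum_{y\neq x}I_y$, and zero if this number is negative. As in
\eqref{balance}, for $k\geq I_x$
\begin{equation}\label{balance2}
P_t(k+1)\hat c_x(k+1)=P_t(k)\beta(t-k)=\varphi_tP_{t-1}(k).
\end{equation}
Summing over $k$ and using that $\beta$ increases, we get
$\varphi_t\leq\beta(t)$. Put $b=\beta(s)$. Since
$s-|I|\geq\lfloor\kappa n\rfloor$, Proposition \ref{cramer} shows that
$b\geq\lambda\lfloor\kappa n\rfloor/(n-1)$, while the increments of $\beta$ are
at most $L/(n-1)$. For large $n$, therefore,
\begin{equation}\label{near}
b/2\leq\beta(t)\leq2b\qquad\mbox{whenever }|t-s|\leq m .
\end{equation}

By \eqref{block} and \eqref{above}, every site $y$ satisfies
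$\nu_s^I[\eta_y\bb I(\eta_y>m)]\leq\varphi_s/\delta_0\leq b/\delta_0$. Counting
particles and using the choice of $x$, we obtain
$$m|D|+\lfloor\kappa n\rfloor\leq s\leq m|D|+mn\,P_s(\eta_x\geq1)+nb/\delta_0 .$$
Hence, for large $n$,
\begin{equation}\label{occupied}
P_s(\eta_x\geq1)\geq\frac\kappa{4m}\qquad\mbox{if }b\leq\frac{\kappa\delta_0}4 .
\end{equation}

\medskip
\noindent\textbf{Step 2: reduction to one marginal.} Write $p=P_{s+m}$. We
claim that
\begin{equation}\label{key}
p(\eta_x>k+m)\leq p(\eta_x\geq j)\,P_s(\eta_x>k)\qquad\mbox{for all }k\geq0 .
\end{equation}
This implies \eqref{raise}. Indeed, the marginal of $\nu_{s+m}^{I'}$ at $x$ is
$p(\,\cdot\,|\,\eta_x\geq j)$. It dominates $p$, and hence $P_s$. By
\eqref{key}, it is dominated by the translate of $P_s$ by $m$. The quantile
coupling therefore satisfies $\eta_x\leq\eta'_x\leq\eta_x+m$. The other sites
have the same floor in both systems, and carry $s-\eta_x\leq s+m-\eta'_x$
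particles. Theorem \ref{one} on $\Lambda\setminus\{x\}$ completes the coupling.

We prove \eqref{key} in two cases.

\medskip
\noindent\textbf{Case 1: $b\leq b_0$.} Take $b_0\leq\kappa\delta_0/4$, and put
$u=b/(2a_1k_0)\leq1$. By \eqref{balance2} and \eqref{near},
$P_s(k+1)\geq uP_s(k)$ for $k\leq m$. For these $k$ it follows that
$P_s(\eta_x>k)\geq(u/2)P_s(\eta_x\geq k)$. With \eqref{occupied}, this gives
\begin{equation}\label{low}
P_s(\eta_x>k)\geq\frac\kappa{4m}\Big(\frac b{4a_1k_0}\Big)^k,
\qquad0\leq k\leq m .
\end{equation}
For $l\geq m$, \eqref{balance2} and \eqref{above} give
$p(l+1)\leq(b/\delta_0)p(l)$. Since $j\leq m$, we deduce
$$p(\eta_x>k+m)\leq(b/\delta_0)^{k+1}p(\eta_x\geq j).$$
This bound has one more power of $b$ than \eqref{low}. Hence \eqref{key} holds
for $k\leq m$ if $b_0$ is small.

For $l>m$, applying \eqref{balance2} $m$ times gives
$$p(l+m)=P_s(l)\prod_{i=1}^m\frac{\varphi_{s+i}}{c_x(l+i)}
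\leq\Big(\frac{2b}{\delta_0}\Big)^mP_s(l).$$
On the other hand, \eqref{low} gives
$$p(\eta_x\geq j)\geq P_s(\eta_x>m-1)
\geq\frac\kappa{4m}\Big(\frac b{4a_1k_0}\Big)^{m-1}.$$
Again one power of $b$ is to spare, so \eqref{key} holds for $k>m$ if $b_0$ is
small. The choice of $b_0$ depends only on $\kappa,a_1,a_2,k_0$.

\medskip
\noindent\textbf{Case 2: $b>b_0$.} Let $l=k+m$. Each step of the coupling in
Theorem \ref{one} adds one particle. For large $n$, it does so at $x$ with
conditional probability at most $1/2$. Hence
\begin{align}
P_s(\eta_x>k)\geq P_{s+m-1}(\eta_x\geq l)
&\geq p(\eta_x>l)+\tfrac12P_{s+m-1}(l)\notag\\
&\geq p(\eta_x>l)+\frac{c_x(l+1)p(l+1)}{4b},\label{slack}
\end{align}
where the last line uses \eqref{balance2} and $\varphi_{s+m}\leq2b$.

We apply Lemma \ref{stein} to the law of $\eta_x-m$ under
$p(\,\cdot\,|\,\eta_x\geq m)$. The factor $g$, which comes from the other
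sites, is log-concave by Proposition \ref{cramer}. By the last assertion of
Lemma \ref{shifted}, the resulting constant $C_*$ does not depend on
$\varepsilon$. Keeping only the terms $i=0$ in \eqref{cov}, we obtain
$$p(m)\,p(\eta_x>l)\leq C_*\,p(\eta_x\geq m)\,c_x(l+1)p(l+1).$$
Insert this in \eqref{slack}, and use $p(\eta_x\geq m)\leq p(\eta_x\geq j)$.
The result is
$$p(\eta_x\geq j)\,P_s(\eta_x>k)\geq
p(\eta_x>l)\Big\{p(\eta_x\geq j)+\frac{p(m)}{4bC_*}\Big\}.$$
Thus \eqref{key} follows once $4bC_*\,p(\eta_x<j)\leq p(m)$. For
$I_x\leq i<j$, \eqref{balance2} gives
$$\frac{p(i)}{p(m)}=\prod_{h=i}^{m-1}\frac{\hat c_x(h+1)}{\beta(s+m-h)}
\leq\frac\varepsilon b\Big(1\vee\frac{a_1m}{b_0}\Big)^m,$$
because one of the numerators is $\hat c_x(j)=\varepsilon$ and every
denominator is at least $b$. It therefore suffices to choose
$\varepsilon\leq\delta_0$ with
$$4C_*m\,\varepsilon\,(1\vee a_1m/b_0)^m\leq1 .$$
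With $\varepsilon$ fixed, we take $n_3$ large enough for the finitely many
requirements on $n$ made above. This proves \eqref{key}, and with it the
proposition.\qed

\end{document}
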